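\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\age}{\operatorname{age}}
\newcommand{\slack}{\operatorname{slack}}

\begin{document}
\begin{center}
{\large\bf Approximating quantiles of partitioned datasets\\ with optimal precision}\\[2mm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A large data vector is read in $m$ partitions of arbitrary lengths, and $k$ of its elements can be carried from one partition to the next. Hosseini's coarsening algorithm guarantees a probability loss of $(m+1)/k$. We find the best guarantee of a deterministic comparison algorithm, including its leading constant. For all quantiles at once it is asymptotically $H/(2k)$, where $H\le\log_2m$ is the entropy of the partition lengths, truncated for very short partitions. For one prescribed quantile $p$ and partitions of comparable lengths it is asymptotically $f(p)H/(2k)$, where $f(p)=\min_u\{up+u/(e^u-1)\}$. For partitions of length one, this lowers the best published space bound from $(2+o(1))\epsilon^{-1}\log(\epsilon n)$ to the optimal $(\frac12+o(1))\epsilon^{-1}\log_2(\epsilon n)$, as $\epsilon\to0$ and $\epsilon n\to\infty$.
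\end{abstract}

\section{Introduction}

This paper determines how accurately quantiles can be approximated when a dataset is read once, one file at a time. Let $x$ be a data vector of length $n$, given in partitions of lengths $l_1,\dots,l_m$. The main theorem of Hosseini \cite{H} treats the case $l_i=c_id$. It keeps $c_i-1$ equally spaced order statistics of the $i$th partition, so $k=\sum(c_i-1)$ elements in all, and approximates every quantile with loss at most $(m+1)/k$. This suggests the following problem.

\begin{quote}
{\it {\bf Question}: With room for $k$ elements, what is the least loss that can be guaranteed? How does it depend on the lengths of the partitions and on the quantile that is wanted?}
\end{quote}

We use the loss of \cite{H}. The \emph{probability loss} $\delta_x(y,y')$ is the fraction of the elements of $x$ lying strictly between $y$ and $y'$. The left and right $p$-quantiles are written $lq_x(p)$ and $rq_x(p)$. Either one, $q$, satisfies $\#\{x_i<q\}\le pn\le\#\{x_i\le q\}$. Hence
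\begin{equation}\label{eq:approx}
\#\{x_i\le\mu\}\ge(p-\epsilon)n\quad\text{and}\quad\#\{x_i<\mu\}\le(p+\epsilon)n
\end{equation}
imply $\delta_x(\mu,lq_x(p))\le\epsilon$ and $\delta_x(\mu,rq_x(p))\le\epsilon$.

\begin{definition}
Let $k\le n$. A \emph{$k$-algorithm} is deterministic, knows the lengths, and reads the partitions in order. In each step it may compare the elements of the current partition and those retained earlier. It then retains at most $k$ of them and discards the rest. It may remember the outcomes of all comparisons. At the end it returns a retained element $\mu(p)$ for each $p\in(0,1)$.

Let $\epsilon_p$ be the minimum over $k$-algorithms of $\max_x\delta_x(\mu(p),lq_x(p))$. Let $\epsilon_*$ be the same minimum with the maximum taken over both $x$ and $p$.
\end{definition}

The algorithm of \cite{H} is a $k$-algorithm. Throughout, $\log$ means $\log_2$. Put
\[
\chi_i=\log\frac{n}{\max(l_i,k)},\qquad H=\sum_{i=1}^m\frac{l_i}{n}\chi_i,\qquad D=\log\min(m,n/k).
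\]
If every $l_i\ge k$, then $H$ is the entropy of $(l_1/n,\dots,l_m/n)$. Always $0\le H\le D$, and $H=D$ for equal partitions. Also put
\[
\gamma(u)=\frac{u}{e^u-1},\quad\gamma(0)=1,\qquad f(p)=\min_{u\in\mathbb R}\{\gamma(u)+up\}.
\]
Since $\gamma(-u)=\gamma(u)+u$, we have $f(p)=f(1-p)\le1$, and for $p\le1/2$ the minimum is attained at some $u\ge0$.

\begin{theorem}\label{thm:main}
Let $n,m,k$ and the lengths vary so that $D\to\infty$ and $D/k\to0$.
\begin{enumerate}[a)]
\item If $H/\log D\to\infty$, then $\displaystyle\epsilon_*=(1+o(1))\frac{H}{2k}$.
\item If $H/D\to1$, then $\displaystyle\epsilon_p=(1+o(1))\frac{f(p)H}{2k}$ for every fixed $p\in(0,1)$.
\end{enumerate}
\end{theorem}

We first prove the lower bounds (Theorem \ref{thm:lower}). Then we introduce summaries whose permitted error may vary with position. The ``recoarsening'' algorithm maintains such a summary, and Theorem \ref{thm:upper} gives its precision with explicit error terms. No divisibility of the lengths is assumed. The last section applies the results to data streams and to tail percentiles.

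\section{Previous work}

Summarizing each partition by equally spaced order statistics goes back to Alsabti, Ranka and Singh \cite{ARS}, whose analysis \cite{H} extends to unequal lengths. Its memory grows linearly with $m$. Repeated merging and thinning, as in Munro and Paterson \cite{MP} and Manku, Rajagopalan and Lindsay \cite{MRL}, achieves loss $\epsilon$ with $O(\epsilon^{-1}\log^2(\epsilon n))$ elements.

Greenwald and Khanna \cite{GK} reduced this to $\frac{11}{2}\epsilon^{-1}\log(2\epsilon n)$. The best published bound we know is $(2+o(1))\epsilon^{-1}\log(\epsilon n)$, due to Gribelyuk, Sawettamalya, Wu and Yu \cite{GSWY}. Weighted inputs are treated there and by Assadi, Joshi, Prabhu and Shah \cite{AJPS}. Improving on Hung and Ting \cite{HT}, Cormode and Vesel\'y \cite{CV} proved that $\Omega(\epsilon^{-1}\log(\epsilon n))$ elements are necessary, even for the median. These results settle the order of magnitude when elements arrive singly. They do not give the leading constant, its dependence on $p$, or the effect of the partition lengths.

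Less memory suffices if one allows random failures \cite{KLL}, or operations other than comparisons on a bounded universe \cite{GSW}. Summaries with relative error, which are more accurate in a tail, are studied in \cite{CKLTV,DV}.

We borrow several ideas. Storing lower and upper rank bounds, and the way they are updated, comes from \cite{GK}. Running an algorithm on two indistinguishable inputs and inserting new data in a wide gap comes from \cite{HT,CV}. The steering in the proof of Theorem \ref{thm:lower} b) is a form of Blackwell's approachability argument \cite{B}. Apart from the inequalities of Gibbs and Pinsker, the proofs are self-contained.

\section{The limits of one pass}

\begin{theorem}\label{thm:lower}
\begin{enumerate}[a)]
\item If $D\ge2$ and $k\ge3D$, then
\[\epsilon_*\ge\frac{(1-O(\sqrt{D/k}))H-O(\log D)}{2k}.\]
\item Under the assumptions of Theorem \ref{thm:main} b), $\epsilon_p\ge(f(p)-o(1))D/(2k)$.
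\end{enumerate}
\end{theorem}

Fix a $k$-algorithm. We build a vector $x$ of distinct elements while watching it run. A \emph{gap} is an interval between consecutive elements that the algorithm holds, with $\pm\infty$ allowed as ends.

We also build the orders of two companion vectors. In $x^+$, the new elements falling in a gap are placed immediately above its lower end. In $x^-$ they are placed immediately below its upper end. In both they keep their mutual order. The held and new elements are ordered alike in all three vectors, so the algorithm behaves identically on them. For a gap $G=(y,y')$ define
\[U(G)=\{e:\ e>y\text{ in }x^+\text{ and }e<y'\text{ in }x^-\}.\]

\begin{lemma}[Uncertainty lemma]\label{lem:unc}\mbox{}
\begin{enumerate}[a)]
\item $U(G)$ contains all discarded elements lying in $G$ in $x$. If $G$ is subdivided by new elements, or merged into a larger gap, each resulting gap $G'$ has $U(G')\supseteq U(G)$.
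\item If at the end $|U(G)|\ge W$ for an integer $W\ge1$, then the worst-case loss at some $p$ is at least $(W/2-1)/n$.
\item Suppose that $|U(G)|\ge W$ after some step, that $r$ elements of $x$ lie below some point of $G$, and that $n'$ elements are still to come. If $W+1\le pn-r\le n'-W-1$, then the worst-case loss at this $p$ is at least $(W/2-1)/n$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $y$ is held and $e>y$ in $x$, then $e>y$ in $x^+$. This follows by induction. The only case to check is that $y$ is new and $e$ is discarded. Then $e$ exceeds the retained predecessor of $y$ in $x$, hence in $x^+$, and $y$ is put below all such elements. Symmetrically, $e<y$ in $x$ implies $e<y$ in $x^-$. This gives the first claim of a), and the second follows from the placement rule.

Let $A=\#\{e\le y\text{ in }x^+\}$ and $B=\#\{e<y'\text{ in }x^-\}$. The first set is contained in the second, so $B-A=|U(G)|$, and $A\le r\le B$. Choose integers $[A',A'+W]\subseteq[A,B]$ with $A'\le r\le A'+W$. In both companions, put $t$ of the remaining elements below all earlier ones and the rest above. Any answer then has rank at most $A'+t$ in $x^+$, or rank greater than $A'+W+t$ in $x^-$. So the loss is at least $(W/2-1)/n$ on one of them if $\lceil pn\rceil=A'+t+\lceil W/2\rceil$. In b), take $t=0$ and solve for $p$. In c), solve for $t$; the hypothesis gives $0\le t\le n'$.
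\end{proof}

Each partition will be inserted as one consecutive run. Cut it into at most $k'=\lceil k/D\rceil$ consecutive \emph{bundles} of length at most $2D\max(l_i,k)/k$. A bundle \emph{dies} when all its elements have been discarded. Fix $\kappa\in[k',2k]$, and put $Q=\lceil2D\rceil$ and $\zeta=\sqrt{Q/\kappa}$. We assume $\zeta\le1$. There are at most $k2^D\le\kappa2^Q$ bundles.

A \emph{chase} occupies its own interval of the line, and is fed some of the partitions. It has a pointer in that interval and an integer $W$, initially $0$. A partition fed to it is inserted at the pointer, its bundles receive the label $\tau=W$, and the pointer moves just above its last bundle.

After every step the chase is updated as follows. For each of its dead bundles $z$, let $c(z)$ count the elements of the chase that lie in the same gap as $z$ and arrived in the same step as $z$ or later. Call $z$ \emph{attractive} if
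\[c(z)>(1+\zeta)(W-\tau(z)).\]
If there are attractive bundles, choose among them one maximizing $\tau(z)+c(z)$. Replace $W$ by this number and move the pointer just above $z$.

By Lemma \ref{lem:unc} a) and induction, the gap $G$ of the pointer always has at least $W$ elements of the chase in $U(G)$. Indeed, the gap of $z$ inherits $\tau(z)$ elements that arrived before $z$, and it contains $c(z)$ others.

\begin{lemma}[Chase lemma]\label{lem:chase}
Suppose a chase never has more than $\kappa$ live bundles, counting those just arrived. If it has been fed the partitions $i\in I$, then
\[(1+9\zeta)\kappa W\ge\sum_{i\in I}l_i\chi_i-O(n\log D).\]
\end{lemma}

\begin{proof}
Let $V$ be the total variation of the labels, read in the order of the bundles in $x$. An update from $W$ to $W'$ at $z$ has $W'-W>\zeta(W-\tau(z))$. Inserting a partition next to $z$ therefore adds at most $2(W'-\tau(z))\le(4/\zeta)(W'-W)$ to $V$. Other insertions add nothing. So $V\le4W/\zeta$ at the end.

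For a dead bundle $z$, let $W(z)$ be the value of $W$ after the update in the step where $z$ died. Each increment of $W$ falls in the lifetimes of at most $\kappa$ bundles, so
\begin{equation}\label{eq:life}
\sum_{z\text{ dead}}(W(z)-\tau(z))\le\kappa W,
\end{equation}
and all terms are nonnegative.

The bundles alive at the end cut the dead ones into at most $\kappa+1$ runs. Make each run a binary tree: its root is a bundle that died last, and the two sides are treated recursively. Let $S(z)$ be the subtree of $z$, let $|S(z)|$ be its number of data elements, and let $V(z)$ be the variation of its labels. When $z$ died, all of $S(z)$ lay in one gap. No bundle is attractive after an update. Applying this to an earliest bundle $z'$ of $S(z)$ gives
\begin{equation}\label{eq:sub}
\frac{|S(z)|}{1+\zeta}\le W(z)-\tau(z')\le W(z)-\tau(z)+V(z).
\end{equation}
Give roots depth $1$ and live bundles depth $0$, and let $d(z)$ be the minimum of $Q$ and the depth of $z$. Subtrees of equal depth are disjoint intervals. Summing \eqref{eq:sub} over depths $1,\dots,Q$ and using \eqref{eq:life}, we get
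\[\frac1{1+\zeta}\sum_z|z|\,d(z)\le\kappa W+QV\le(1+4\zeta)\kappa W.\]
Each depth from $0$ to $Q$ contributes at most $\kappa$ to $\sum_z2^{-d(z)}$, and so do all greater depths together. With $N=\sum_z|z|$, Gibbs' inequality gives
\[\sum_z|z|\,d(z)\ge\sum_z|z|\log\frac{N}{(Q+2)\kappa|z|}\ge\sum_{i\in I}l_i\chi_i-N\log\frac nN-O(N\log D).\]
Since $N\log(n/N)\le n$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
For a), feed everything to one chase with $\kappa=k+k'$, and use Lemmas \ref{lem:chase} and \ref{lem:unc} b).

For b), first note that $\sum l_i(\chi_i-D)_+\le n$. The sum vanishes if $D=\log(n/k)$, and otherwise each term is at most $n/m$. Hence
\begin{equation}\label{eq:homog}
\sum l_i(D-\chi_i)_+\le n(D-H)+n=o(nD).
\end{equation}
In particular $\max l_i=o(n)$. Fix constants $\Gamma>0$ and $\nu_0>0$, and an integer $J>\Gamma$.

\emph{One phase.} A phase consists of consecutive partitions of total length $\nu n$, with $\nu_0\le\nu\le2\nu_0$. Start $J$ chases side by side, in an interval around the current pointer that contains no earlier element. Feed each partition to a chase with the fewest live bundles. Then $\kappa=k/J+k'$ is valid for all of them. Suppose the $j$th chase receives $n_jn$ elements. By Lemma \ref{lem:chase} and \eqref{eq:homog}, it reaches
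\[W_j\ge(Jn_j-o(1))\,nD/k.\]
Let $\rho_jn$ elements of the phase lie below its pointer. We claim that for each $u\in[-\Gamma,\Gamma]$ some $j$ satisfies
\begin{equation}\label{eq:tilt}
Jn_j\ge(\gamma(u)-e_J)\nu+u\rho_j,
\end{equation}
where $e_J\to0$ as $J\to\infty$ with $\Gamma$ fixed.

For $u=0$ this is clear. For $u>0$ put $\gamma_J=u/((1-u/J)^{-J}-1)$, which tends to $\gamma(u)$ uniformly on $(0,\Gamma]$, and put $t_j=\gamma_J\nu+u(n_1+\dots+n_j)$. If $Jn_j<t_j$ for all $j$, then $t_j(1-u/J)<t_{j-1}$ for all $j$. This contradicts $t_J(1-u/J)^J=t_0$. So some $j$ has $Jn_j\ge t_j\ge\gamma_J\nu+u\rho_j$. For $u<0$, reverse the order and use $\gamma(u)=\gamma(|u|)+|u|$.

\emph{Steering.} Suppose $sn$ elements have been used and $rn$ of them lie below the pointer. Put $\Delta=r-ps$. Run a phase, and adopt the pointer of a chase satisfying \eqref{eq:tilt} for $u=\Gamma\Delta$. Its $W_j$ elements are added to those that the set $U$ of the pointer has inherited. The change in $\Delta$ is $\Delta'-\Delta=\rho_j-p\nu$. In units of $nD/k$, the gain is therefore at least
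\[(f(p)-e_J)\nu+\Gamma\Delta(\Delta'-\Delta)-o(1)\ge(f(p)-e_J)\nu+\tfrac\Gamma2(\Delta'^2-\Delta^2-\nu^2)-o(1).\]
Repeat while $r<p-3\nu_0$ and $s-r<1-p-3\nu_0$. There are at most $1/\nu_0$ phases. When we stop, $1-s\le(|\Delta|+3\nu_0)/p_0$, where $p_0=\min(p,1-p)$. The total gain is at least
\[sf(p)+\tfrac\Gamma2\Delta^2-\Gamma\nu_0-e_J-o(1)\ge f(p)-\frac1{2\Gamma p_0^2}-\Big(\Gamma+\frac3{p_0}\Big)\nu_0-e_J-o(1).\]
Choosing $\Gamma$, then $\nu_0$ and $J$, makes this as close to $f(p)$ as we wish. At the stop, $r\le p-\nu_0$ and $s-r\le1-p-\nu_0$. Also $nD/k$ is $o(n)$ and tends to infinity. Lemma \ref{lem:unc} c) completes the proof.
\end{proof}

\section{Preliminary results}

The algorithm begins by coarsening each partition, as in \cite{ARS,H}. Put $d_i=\max(l_i,k)/k$. Sort the $i$th partition and cut it into $\min(l_i,k)$ consecutive bundles of lengths $\lfloor d_i\rfloor$ or $\lceil d_i\rceil$. Replace each bundle by one of its elements, weighted by the length of the bundle. At most one bundle per partition straddles a given value. So the counts in \eqref{eq:approx} change by at most $\sum(\lceil d_i\rceil-1)\le n/k$. There are at most $k2^D$ bundles. From now on the \emph{input} is this weighted sequence, and weights may be divided into real parts.

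\begin{definition}
A \emph{summary} is a list of \emph{posts}. A post $P$ has a value $v_P$, two bounds $a_P,b_P$ and a clock $\sigma_P$, all nondecreasing along the list. The input weight at values $\le v_P$ is at least $a_P$, and the input weight at values $<v_P$ is at most $b_P$. The two end posts have values $-\infty$ and $+\infty$, and their other entries are initially $0$. The remaining posts are \emph{inner} posts. Put $\age(P)=a_P+\sigma_P-b_P$.

For the stretch $X$ from $P$ to a later post $P'$, put
\[g=(a_{P'}+\sigma_{P'})-(a_P+\sigma_P),\qquad h=b_{P'}-b_P,\qquad|X|=\tfrac12(g+h),\]
\[\slack(X)=a_P+\sigma_P-b_{P'}=\age(P)-h=\age(P')-g.\]
We call $(g,h)$ the \emph{vector} and $|X|$ the \emph{size} of $X$. A \emph{gap} is now a stretch between consecutive posts. It is \emph{open} if their values differ. The \emph{gap of $y$} is the one following the last post of value $\le y$.
\end{definition}

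Vectors add along the list. If $X\subseteq X'$, then
\begin{equation}\label{eq:lip}
\slack(X')\le\slack(X)\le\slack(X')+2|X'|.
\end{equation}

Fix $u\ge0$ and put $K=k-1$. We use four operations. In the first two, weight $\omega$ arrives at a value $z$ whose gap is $(P,P')$, and the entries on the right sides are those before the operation.

\begin{itemize}
\item \emph{Absorption}, when the slack of the gap is at least $\omega$. Add $\omega$ to both bounds of $P'$ and of all later posts.
\item \emph{Split}, when the slack is $0$. Do the same, and insert four posts with clock $\sigma_P$ and with $(v,a,b)$ equal to
\[(v_P,a_P,b_{P'}),\quad(z,a_P,b_{P'}),\quad(z,a_P+\omega,b_{P'}+\omega),\quad(v_{P'},a_P+\omega,b_{P'}+\omega).\]
They have age $0$. The gap $(g,h)$ becomes five gaps with vectors
\begin{equation}\label{eq:five}
(0,h),\ (0,0),\ (\omega,\omega),\ (0,0),\ (g,0).
\end{equation}
Only the second and fourth can be open. The middle one has slack $-\omega$, and the others have slack $0$.
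\item \emph{Deletion} of all posts strictly inside a stretch of nonnegative slack.
\item \emph{Tick}, when there are at least $K$ inner posts. Number the posts from $0$, and add $r_i=\min(1,e^{-u(1-i/K)})$ to the clock of the $i$th post.
\end{itemize}

Each operation preserves the defining properties of a summary and keeps the slack of every open gap nonnegative. Ages change only at ticks. If $T$ is the number of ticks, every open gap satisfies
\begin{equation}\label{eq:width}
0\le b_{P'}-a_P\le\sigma_P\le T.
\end{equation}
Let $\Lambda$ be the sum of the ages of all inner posts ever created, a deleted post keeping its last age. Let $\Lambda(y)$ be the part due to posts of value $\le y$.

\begin{lemma}[Clock lemma]\label{lem:clock}
Every open gap $(P,P')$ has $\sigma_P\le(\gamma(u)\Lambda+u\Lambda(v_P))/K$.
\end{lemma}

\begin{proof}
If $u=0$, then $\sigma_P=T\le\Lambda/K$. Let $u>0$. Comparison with an integral gives
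\[r_i\le e^{-u}+\frac uK(r_1+\dots+r_i).\]
Taking $i=K$ and summing over ticks gives $e^{-u}T\le\gamma(u)\Lambda/K$. Now put $y=v_P$ and follow the clock of the last post of value $\le y$. Splits do not change it, and deletions do not increase it. Summing the same inequality over ticks bounds it by $e^{-u}T+u\Lambda(y)/K$.
\end{proof}

\begin{lemma}[Query lemma]\label{lem:query}
Suppose that at the end every open gap with $a_P<pn$ has $b_{P'}-a_P\le E$. Then one can find $\mu$ satisfying \eqref{eq:approx} with $\epsilon=E/(2n)+1/k$, among the values of the posts and the least and greatest input values.
\end{lemma}

\begin{proof}
If $pn\le E/2$, return the least value. If $pn+E/2\ge n$, return the greatest. Otherwise let $\mu$ be the value of the first post with $a\ge pn-E/2$. Then $\mu>-\infty$. The first post of value $\mu$ ends an open gap with $a_P<pn-E/2$, so it has $b<pn+E/2<n$. Thus $\mu<\infty$. In each case \eqref{eq:approx} holds for the weighted input with $\epsilon=E/(2n)$, and coarsening adds $1/k$.
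\end{proof}

\section{Recoarsening and the quantile approximation algorithm}

It remains to choose the deletions so that $\Lambda$ is small. To see what to aim for, suppose posts of equal age have spacing $d$. Every second one can be deleted at age $2d$, so doubling the spacing costs total age $n$. A typical element needs $H$ doublings. To approach the total $nH$, almost all deletions must merge gaps with almost equal vectors. We therefore plan the deletions in advance.

Fix a small $\eta>0$. For $j\ge0$ put
\[\beta=2^{1-\eta^2},\qquad B_j=\eta^{-2}\frac{n}{k2^D}\beta^j,\qquad A_j=\lceil\eta B_j\rceil.\]
Note that $\eta^2B_j\ge1$. The gaps are grouped into consecutive stretches called \emph{cells}. A cell has a \emph{level} $j$, a \emph{capacity} $B_j$, and an ordered binary tree whose leaves are its gaps. A \emph{node} means an internal vertex of the tree, regarded as the stretch below it. The \emph{post of a node} is the one separating its two subtrees.

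A cell of level $j$ is \emph{ripe} once it has existed for $A_j$ ticks. A \emph{higher neighbor} is an adjacent cell of greater level, or an end of the list. New cells of level $j+1$ arise from cells of level $j$ in three ways. To \emph{join} two adjacent cells is to put their trees under a new root. To \emph{promote} a cell is to make a new cell with the same tree. To \emph{break} a cell is to make each of its gaps a separate cell.

To \emph{stabilize}, repeatedly apply the first of the following rules that applies anywhere. When none applies, the state is \emph{stable}.

\begin{itemize}
\item[(B)] Break a cell of level $j$ whose size has grown by at least $\eta^2B_j$ since its creation.
\item[(C)] If a node $V$ with post $P$ has $\slack(V)\ge\eta\age(P)$, delete all posts inside $V$, making it a leaf. This does not create a new cell.
\item[(J)] Suppose a ripe cell $X$ of level $j$ has a higher neighbor on one side and a ripe cell $X'$ of level $j$ on the other. Join them if $|X|+|X'|\le B_{j+1}$. Otherwise promote both.
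\item[(F)] Promote a ripe cell with two higher neighbors.
\item[(N)] Promote a cell of level $j$ that has no higher neighbor and has existed for $2A_j$ ticks.
\end{itemize}
Stabilization ends, because only (C) can act on a cell just created.

\medskip
\noindent{\bf Recoarsening quantiles algorithm:}
\begin{enumerate}
\item Start with the two end posts and one cell of level $0$.
\item Read and coarsen the partitions in turn, recording the least and greatest input values. For each bundle, of value $z$, perform steps 3 and 4.
\item Let the gap of $z$ absorb the weight continuously while its slack is positive, pausing to stabilize whenever (B) applies. If weight $\omega>0$ remains, break the cell of the gap, of level $j$ say, and split the gap. The five gaps in \eqref{eq:five} become cells of levels $j+1,0,j',0,j+1$, where $j'$ is least with $B_{j'}\ge\omega$. Stabilize.
\item While there are at least $K$ inner posts, tick and stabilize.
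\item At the end, answer by Lemma \ref{lem:query} with the least admissible $E$.
\end{enumerate}

Between partitions the algorithm retains at most $k$ elements and $O(k)$ counters.

\begin{theorem}\label{thm:upper}
For each $u\ge0$ there is a constant $C$ such that, in each of the following cases, the answers of the algorithm satisfy \eqref{eq:approx} for all $x$ and all $p\in(0,1)$.
\begin{enumerate}[a)]
\item $u=0$, $H\ge C$, $k\ge CH$, $\eta=H^{-1/5}$, and
\[\epsilon=\frac{H+CH^{4/5}}{2k}.\]
\item $D\ge C$, $k\ge CD$, $\eta=D^{-1/5}$, and
\[\epsilon=\frac{(\gamma(u)+up)D+CD^{4/5}+CD^2/k}{2k}.\]
\end{enumerate}
\end{theorem}

The proof needs several lemmas. Write $L=H$ in case a) and $L=D$ in case b). Implied constants depend only on $u$, and $C$ is large compared with them. In particular $1.9<\beta<2$. Note that $\eta^{-3}=\eta^2L=L^{3/5}$. Put $T^*=\lceil2e^unL/k\rceil\le n/2$. We analyze the run until it ends or has stabilized after tick $T^*$, whichever comes first.

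A tick adds at most $1$ to the total of the $g$'s, so the total size is at most $n+T$. The \emph{pieces} are the initial cell and the cells created by breaks and splits.

\begin{lemma}[Shape lemma]\label{lem:shape}\mbox{}
\begin{enumerate}[a)]
\item A cell of level $j$ has size at most $B_j$ when created and grows by at most $2\eta^2B_j$. So its size stays below $B_{j+1}$.
\item When a cell of level $j$ disappears, each surviving neighbor gets a neighbor of level $j+1$ in its place.
\item In a stable state, start at a ripe cell with a higher neighbor and walk away from that neighbor. One meets ripe cells of strictly decreasing levels, and then an unripe cell whose level is at most that of the last ripe one.
\item In a stable state, and whenever it is broken, a cell has depth $O(\log(1/\eta))$ and $O(1/\eta)$ gaps.
\end{enumerate}
\end{lemma}

\begin{proof}
Part a) follows by induction from (B) and the size test in (J). Part b) holds by construction. In c), the next cell is not higher, by (F), and it is not ripe of the same level, by (J). If it is ripe, repeat the argument there.

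For d), consider a node $V$ with post $P$ in a cell of level $j$, in a stable state. Suppose $V$ was created as the root of a cell of level $i$. By a), $|V|\le B_i+O(\eta^2B_j)$. The present cell arose from ripe cells of level $j-1$, so $\age(P)\ge e^{-u}A_{j-1}$. If the two subtrees have vectors $(g,h)$ and $(g',h')$, then
\begin{equation}\label{eq:cost}
\age(P)=\slack(V)+c(V),\qquad c(V):=g+h'\le2|V|.
\end{equation}
As (C) does not apply, $(1-\eta)\age(P)<c(V)$. Hence $B_j=O(B_i/\eta)$. The levels $i$ strictly decrease down the tree, so its depth is at most $\log_\beta(1/\eta)+O(1)$. Also $2^{\log_\beta(1/\eta)}=O(1/\eta)$. Finally, a cell that is broken existed in the preceding stable state.
\end{proof}

\begin{lemma}[Break lemma]\label{lem:break}
Every capacity is $O(\eta^{-3}T^*)$. The total capacity $Z$ of all pieces ever created is $O(\eta^{-3}n)$.
\end{lemma}

\begin{proof}
A ripe cell has $\eta B_j\le T$. By \eqref{eq:width} a gap absorbs at most $T$. So a cell broken by (B) has $\eta^2B_j=O(T/\eta)$, by Lemma \ref{lem:shape} d). A middle gap in \eqref{eq:five} has capacity at most $B_0+2\omega=O(\eta^{-2}T^*)$. The remaining way to gain a level is a split. A piece has only one gap, so splitting a piece leaves no open gap above level $0$. Thus splits can add at most two further levels. This proves the first claim.

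The total growth is $O(n)$, so the cells broken by (B) have total capacity $O(\eta^{-2}n)$.

Next, suppose a gap $G$ is split in a cell of level $j$ that is not a piece. This cell arose from ripe cells, so no post has been created inside it for $A_{j-1}$ ticks. If $G$ was made by (C) at a node with post $P$, it began with slack at least $\eta\age(P)$. Otherwise it has existed for at least $A_{j-1}$ ticks. Every tick adds at least $e^{-u}$ to ages and slacks. As its slack is now $0$, in both cases $G$ has absorbed at least $\eta e^{-u}A_{j-1}$. A gap is split only once, so these cells also have total capacity $O(\eta^{-2}n)$.

Each of these two kinds of break makes $O(1/\eta)$ pieces of the next level. Such pieces have total capacity $O(\eta^{-3}n)$, and splitting them multiplies this by at most a constant. All other pieces have level $0$ or $1$ or are middle gaps. There is at most one split per bundle, so they contribute $O(k2^DB_0+n)=O(\eta^{-2}n)$.
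\end{proof}

Fix an upper bound $R$ for the levels with $B_R=\Theta(\eta^{-3}T^*)$. Put $\lambda=\log(kB_R/n)=O(\log L)$.

\begin{lemma}[Slack lemma]\label{lem:slack}
A cell of level $j$ has slack at most $24B_j$ when created and at most $40B_j$ at all times.
\end{lemma}

\begin{proof}
Use induction over the run. By \eqref{eq:lip}, a cell of level $j$ made from level $j-1$ has slack at most $40B_{j-1}+2B_j\le24B_j$. The initial gap and the gaps in \eqref{eq:five} have slack at most $0$.

The slack of a cell increases only at ticks, by at most $1$ each time. So it suffices to prove the bound $39B_j$ in stable states. A cell that has existed for fewer than $2A_j$ ticks has slack at most $25B_j$. Any other cell is ripe and has a higher neighbor, by (N). Lemma \ref{lem:shape} c) leads from it to an unripe cell, whose slack is at most $25B_j$. The cells on this walk have total size at most $7B_j$. Now apply \eqref{eq:lip}.
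\end{proof}

Let $M$ be the sum of the sizes of the cells made by joins, measured at creation. Let $M(y)$ be the part due to joins whose new node has a post of value $\le y$.

\begin{lemma}[Mass lemma]\label{lem:mass}
In case a), $M\le nH+O(nL^{3/5})$. In case b), $M\le(n+T)D+O(nL^{3/5})$, and every final open gap $(P,P')$ has
\[M(v_P)\le(b_{P'}+T)D+O(nL^{3/5}).\]
\end{lemma}

\begin{proof}
Regard $g$ and $h$ as amounts of two fluids held in a gap. Deletions pool them, and a split moves them to the outer gaps of \eqref{eq:five}. The level of the cell holding a particle never decreases, and it rises at each join. A particle that enters at capacity $B$ therefore takes part in at most $\log(B_R/B)/(1-\eta^2)$ joins.

In case a), ticks add no fluid. For a particle from partition $i$,
\[\log(B_R/B)=\lambda+\chi_i+\log(d_i/B).\]
While one bundle is absorbed, the successive absorbing cells have increasing levels, and a cell of level $j$ takes at most $\eta^2B_j$. So after an amount $t$ has been absorbed, the capacity is at least $t$. A remainder $\omega$ enters at capacity at least $\omega$. For each fluid, the last term above thus contributes at most
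\[\int_0^{d_i}\log(d_i/t)\,dt+\omega\log(d_i/\omega)=O(d_i)\]
per bundle. A bundle weighs at least $d_i/2$. Hence $(1-\eta^2)M\le n(H+\lambda+O(1))$.

In case b), use simply that a particle takes part in at most $R\le(D+\lambda)/(1-\eta^2)$ joins. This bounds $M$. Put $y=v_P$. A join counted in $M(y)$ either makes the cell containing the gap of $y$, or involves only posts of value $\le y$.

The successive cells containing the gap of $y$ have increasing levels, except when one is broken in a split. So the joins of the first kind contribute $O(Z+B_R)=O(nL^{3/5})$.

For the second kind, note that the value at the right end of the gap holding a $g$-particle never decreases. Any $g$-particle involved thus came from a tick or from an input value $\le y$. These amount to at most $T+b_{P'}$. The value at the left end of the gap holding an $h$-particle never increases. Any $h$-particle involved thus ends to the left of $P'$. These amount to at most $b_{P'}$. So the second kind contributes at most $(b_{P'}+T)R$.
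\end{proof}

In both cases $M=O(nL)$. For a node $V$, let $|V|_0$, $c_0(V)$ and $s_0(V)$ be its size, its value of $c$ and its slack at creation. Sums over $V$ range over all joins.

\begin{lemma}[Balance lemma]\label{lem:balance}
The sizes of all promoted cells, measured at promotion, sum to $O(nL^{3/5})$. Moreover
\[\sum_V\big|c_0(V)-|V|_0\big|=O(nL^{4/5}).\]
\end{lemma}

\begin{proof}
Sum over the present cells, with $B$ the capacity and $0\log(B/0)=0$, to define
\[\Phi=\frac12\sum\Big(g\log\frac Bg+h\log\frac Bh\Big).\]
Initially $\Phi=0$. At the end there are $O(k)$ cells, and $t\log(B_R/t)\le t\lambda+n/k$, so $\Phi\le O(n\lambda)$. Breaks and splits do not decrease $\Phi$. Since $g,h\le4B$, absorptions and ticks decrease it by $O(n)$ in all. Promoting $X$ adds $(1-\eta^2)|X|$.

A join of $(g,h)$ and $(g',h')$ adds $\xi(V)-\eta^2|V|_0$, where, with $H_2$ the binary entropy,
\[\xi(V)=\frac{g+g'}2\Big(1-H_2\Big(\frac g{g+g'}\Big)\Big)+\frac{h+h'}2\Big(1-H_2\Big(\frac h{h+h'}\Big)\Big).\]
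Terms with zero denominator are omitted. Therefore
\[\sum_V\xi(V)+(1-\eta^2)\sum_{X\text{ promoted}}|X|\le\eta^2M+O(n\lambda)=O(nL^{3/5}).\]
Pinsker's inequality gives $1-H_2(t)\ge(2t-1)^2/2$, and so
\[\xi(V)\ge\frac{(g-g')^2}{4(g+g')}+\frac{(h-h')^2}{4(h+h')}.\]
By the inequality of arithmetic and geometric means,
\[\big|c_0(V)-|V|_0\big|\le\tfrac12|g-g'|+\tfrac12|h-h'|\le\eta|V|_0+\xi(V)/\eta.\]
Summing completes the proof.
\end{proof}

\begin{lemma}[Promotion lemma]\label{lem:prom}
The total capacity $Y$ of all cells not created by joins is $O(nL^{3/5})$. The cells present at any time have total capacity at most $Y$, and all cells created by joins have total capacity at most $2Y/\eta^2$.
\end{lemma}

\begin{proof}
Pieces are covered by Lemma \ref{lem:break}. Promotions by (J) are covered by Lemma \ref{lem:balance}, because there $B_{j+1}<|X|+|X'|$. It remains to treat (N) and (F). Add at each end of the list a fictitious cell of level $R+1$ that is never ripe.

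\emph{Rule} (N). Put $S_j=A_0+\dots+A_{j-1}=O(\eta B_j)$. Give a cell of level $j$ that has existed for $t$ ticks the \emph{timer} $S_j+\min(t,A_j)$. Give the fictitious cells the timer $S_{R+1}+T$. Let $\Psi$ be the total variation of the timers along the list. Initially $\Psi=O(\eta B_R)$. Joins and promotions leave $\Psi$ unchanged, since the old and new timers all equal $S_{j+1}$. Breaks and splits add $O(\eta Z)$ in all.

Ticks start from stable states. At a tick, a difference of adjacent timers changes only at an end of a maximal run of ripe cells. It rises by $1$ if the outside neighbor is higher, and falls by $1$ otherwise. By Lemma \ref{lem:shape} c), no run has two rising ends. Call a ripe cell with no higher neighbor a \emph{summit}. By the same lemma, a run containing a summit has two falling ends, and so lowers $\Psi$ by $2$. Also, all cells from one summit of a run to another have the same level. Otherwise a strictly descending walk would reach one of the two summits.

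At most one summit of such a run is ever promoted by (N). Suppose $X$ is, and later $X'$ is. At the later moment, walk from $X'$ towards the former place of $X$, through cells of the run that still exist. The last of them has a higher neighbor, by Lemma \ref{lem:shape} b). If it is $X'$, then (N) does not apply to $X'$. If not, then (J) applies and has priority. Both are contradictions.

A cell of level $j$ promoted by (N) was a summit at $A_j$ ticks, again by Lemma \ref{lem:shape} b). Since $\Psi\ge0$, we obtain $\sum_{\rm(N)}2A_j=O(\eta(Z+B_R))$. Thus $\sum_{\rm(N)}B_j=O(nL^{3/5})$.

\emph{Rule} (F). Consider the total variation of the capacities along the list. It starts at $O(B_R)$, and breaks and splits add $O(Z)$. Rule (J) does not increase it. Rule (N) adds $2(\beta-1)B_j$, and rule (F) removes $2(\beta-1)B_j$. So $\sum_{\rm(F)}B_j=O(nL^{3/5})$ as well. This bounds $Y$.

Finally, a join lowers the sum of the present capacities by $2B_j-B_{j+1}\ge\eta^2B_{j+1}/2$. All other creations of cells raise it by at most $Y$ in total.
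\end{proof}

\begin{lemma}[Age lemma]\label{lem:age}
$\Lambda\le M+O(nL^{4/5})$, and $\Lambda(y)\le M(y)+O(nL^{4/5})$ for all $y$.
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:late}
\sum_Vs_0(V)_+=O(Y/\eta)=O(nL^{4/5}).
\end{equation}
When two cells of level $j$ are joined, one has existed for at most $2A_j$ ticks. Otherwise (J) or (N) would have applied to them just before the last tick. By \eqref{eq:lip}, the slack of the new cell exceeds the initial slack of that cell by at most $2A_j$. Repeat this until a cell $X$ not made by a join is reached. Writing $B(\cdot)$ for capacity at creation, Lemma \ref{lem:slack} gives
\[s_0(V)\le24B(X)+O(\eta B(V)).\]
If $B(X)\le\eta B(V)$, the first term is absorbed in the second. The cells obtained from a given $X$ by successive joins have increasing levels, so only $O(\log(1/\eta))$ of them have $B(X)>\eta B(V)$. Lemma \ref{lem:prom} now gives \eqref{eq:late}.

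Consider an inner post $P$. If it ends as a boundary between cells, its age is at most $44$ times the capacity of the cell on its left, by Lemmas \ref{lem:shape} a) and \ref{lem:slack}. Such posts contribute $O(Y)$.

Otherwise let $V$ be the last node created with post $P$. This node persists until $P$ is deleted or the run stops. If no tick occurs in that period, the final age of $P$ is $c_0(V)+s_0(V)$, by \eqref{eq:cost}. If one does, then (C) did not apply just before the last such tick, so the final age is at most $1+c(V)/(1-\eta)$, with $c(V)$ taken at that moment. Here $c(V)-c_0(V)$ is at most twice the growth of $V$. By Lemma \ref{lem:shape} d), the growth of all nodes together is $O(n\log(1/\eta))$.

There are at most $4n$ inner posts. So, by \eqref{eq:late} and Lemma \ref{lem:balance}, the amounts by which these final ages exceed the sizes $|V|_0$ sum to at most
\[O\big(nL^{4/5}+\eta M+n\log(1/\eta)\big)=O(nL^{4/5}).\]
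Both claims follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Each tick adds at least $e^{-u}K$ to $\Lambda$. If $T=T^*$, then $\Lambda\ge1.9nL$. But Lemmas \ref{lem:mass} and \ref{lem:age} give $\Lambda\le1.5nL+O(nL^{4/5})$. So the algorithm finishes with $T<T^*$.

In case a), Lemmas \ref{lem:clock}, \ref{lem:mass} and \ref{lem:age} bound $b_{P'}-a_P$ by $n(H+O(H^{4/5}))/K$ for every open gap.

In case b), an open gap with $a_P<pn$ has $b_{P'}\le pn+T$, by \eqref{eq:width}. Since $T=O(nD/k)$, the same lemmas give
\[b_{P'}-a_P\le\frac nK\Big((\gamma(u)+up)D+O(D^{4/5}+D^2/k)\Big).\]
In both cases Lemma \ref{lem:query} gives the result. Replacing $K$ by $k$, and the coarsening error, cost only $O(1/k)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Combine Theorems \ref{thm:lower} and \ref{thm:upper}. In b), for $p\le1/2$ choose $u\ge0$ with $\gamma(u)+up=f(p)$. For $p>1/2$, reverse the order of the data and use $1-p$. Condition \eqref{eq:approx} is unchanged by this reversal.
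\end{proof}

\section{Applications and computations}

For $m$ equal files of length at least $k$, with $\log m=o(k)$, the factor $m+1$ in the bound of \cite{H} becomes $(\frac12+o(1))\log m$. Unequal files make the problem easier by a precise amount. For example, suppose one file holds half the data and the other $m-1$ are equal and of length at least $k$. Then $H=1+\frac12\log(m-1)$, and the optimal loss $\epsilon_*$ is asymptotically halved.

Partitions of length one give the usual model of a data stream.

\begin{corollary}
Let $\epsilon\to0$ and $\epsilon n\to\infty$. The least number of elements that a deterministic comparison algorithm must store to approximate all quantiles of a stream of length $n$ with loss $\epsilon$ is
\[(1+o(1))\frac{\log(\epsilon n)}{2\epsilon}.\]
For one fixed $p\in(0,1)$, known in advance, it is $f(p)+o(1)$ times this number.
\end{corollary}

\begin{proof}
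Take $k=\lfloor c\,\epsilon^{-1}\log(\epsilon n)\rfloor$ with $c>0$ fixed. Then $H=D=\log(n/k)\sim\log(\epsilon n)$ and $D/k\to0$. Theorem \ref{thm:main} gives $\epsilon_*\sim\epsilon/(2c)$ and $\epsilon_p\sim f(p)\epsilon/(2c)$.
\end{proof}

Table \ref{tab:f} lists some values of $f$. To first order the median is as hard as all quantiles together. The 95th percentile, which is the target of the climate example in \cite{H}, needs about $27\%$ of the memory of the median for the same loss.

\begin{table}[ht]
\centering
\begin{tabular}{lccccc}
\toprule
$p$ & 0.50 & 0.75 & 0.90 & 0.95 & 0.99\\
\midrule
$f(p)$ & 1 & 0.805 & 0.456 & 0.274 & 0.075\\
\bottomrule
\end{tabular}
\caption{The optimal loss at a prescribed quantile, relative to that at the median.}
\label{tab:f}
\end{table}

\noindent{\bf Remark.} These results concern leading terms. The constant $C$ in Theorem \ref{thm:upper} has not been optimized, and we claim no practical gain for small $m$. We have also not determined $\epsilon_p$ for very uneven partitions, where $H/D$ stays away from $1$.

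\end{document}
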